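\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}

\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OP}{\mathrm{O}_{\mathsf{P}}}
\newcommand{\oP}{\mathrm{o}_{\mathsf{P}}}
\newcommand{\toD}{\overset{\mathsf{D}}{\to}}

\title{\textbf{Fixed Points and Cycles of Iterated Trimming in Instrumental Variables Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applied work often guards an instrumental variables estimate against outliers by discarding observations with large residuals and recomputing two stage least squares (2SLS). Jiao (2026) recommends repeating this until the estimate stops changing, and shows that from a root-$n$ consistent start the iterates come within $\oP(n^{-1/2})$ of a linear statistic. This paper strengthens that fixed point theorem in three ways. First, the approximation holds simultaneously for all starts in a fixed neighbourhood, under fourth moments. Second, after $\mathrm{O}(\log n)$ steps all these runs lie in one finite set, whose diameter has exact order $n^{-1}$. We derive the limit distribution of this set and of the lengths of its cycles from a Poisson process of hyperplanes. Third, a fixed point need not exist. Trimmed least squares reaches one, whereas for 2SLS and every $k\ge2$ there is a positive limiting probability that all runs end in cycles whose lengths are multiples of $k$. The number of steps needed to enter a cycle from the full-sample estimate is found up to $\OP(1)$. The limit theory extends to heteroskedastic and contaminated data.

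\bigskip\noindent
\textbf{JEL Classification:} C26, C36. \\
\textbf{Keywords:} Instrumental variables; Trimmed 2SLS; Fixed point; Cycles; Huber-skip estimator; Poisson process.
\end{abstract}

\section{Introduction}
A standard robustness check for an instrumental variables regression drops the observations whose standardised residuals exceed a cut-off and estimates the model again, see for example Acemoglu et al. (2019). The new estimate has new residuals, so the step can be repeated. This paper describes where the repetition ends.

The starting point is the fixed point theorem of Jiao (2026, Theorem 3.5). Given root-$n$ consistent initial estimators and nine moments of the instruments, it shows that late iterates are within $\oP(n^{-1/2})$ of the fixed point of a \emph{linearised} recursion, uniformly in the cut-off. The algorithm itself iterates a step function whose jumps have order $n^{-1}$. An approximation on the scale $n^{-1/2}$ therefore cannot tell whether the algorithm has a fixed point, how many it has, or when it stops. We answer these questions in three steps.

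First, we remove the requirement that the initial estimator be consistent. One bound covers all starting values in a fixed neighbourhood, all iterations and all cut-offs. It needs four moments and allows an intercept when the errors are jointly symmetric.

Second, we determine the long-run behaviour of the algorithm on the scale $n^{-1}$. All its fixed points and cycles in the neighbourhood lie within $\OP(n^{-1})$ of one another, and this order is exact. After centring and multiplication by $n$, their positions and periods converge jointly in distribution. The limiting number of fixed points has an explicit mean, which grows exponentially with the number of regressors.

Third, we show that the instruction to iterate until a fixed point is reached cannot always be carried out. Even with normal errors, strong instruments and no outliers, the probability that the neighbourhood contains no fixed point tends to a positive limit. The algorithm then cycles for ever, and the cycles can be arbitrarily long. This does not happen in ordinary regression. A valid rule is to stop when the retained sample repeats any earlier one, and we find the running time of that rule up to a bounded term.

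One-step estimators go back to Bickel (1975) and Ruppert and Carroll (1980). Their iteration was studied by Dollinger and Staudte (1991) for smooth weights, and by Cavaliere and Georgiev (2013), Johansen and Nielsen (2013, 2016) and Jiao and Nielsen (2017) for binary weights. Kaji (2018) and Jiao (2026) treat trimmed 2SLS. The fixed point results in this literature are first order approximations. Its Poisson limits concern the number of flagged observations under a diverging cut-off, whereas our limit theory keeps the cut-off fixed.

The idea behind our first step is that a contraction forgets an inconsistent start in logarithmic time. It is familiar from Balakrishnan et al. (2017) and, for instrumental quantile regression, Zhu (2018). Closer to our second step, Reeds (1985) found the limit law of the number of roots of the Cauchy likelihood equation, where the extra roots are far from the truth. Silva-S\'anchez and Lederman (2025) showed that Lloyd's algorithm has very many fixed points in high dimension. We know of no earlier limit law for the cycles of a trimming algorithm.

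Our analysis uses a compound Poisson field of the kind found in nonregular estimation, see Chernozhukov and Hong (2004). In that literature the field is centred at the true parameter. Here the relevant window has width $n^{-1}$ and sits at a random point, which is at distance of order $n^{-1/2}$ from the truth and is selected by the same data. We handle this by perturbing the sample moments in a way that barely changes their distribution, and averaging over the perturbation. The random centre then becomes an integral over deterministic centres.

\S\ref{s:model} sets out the model and the algorithm, and \S\ref{s:main} states the main results. \S\ref{s:local} gives the limit theory under weaker assumptions, with proofs in Appendices \ref{a:ineq} and \ref{a:local}. \S\ref{s:concl} concludes. The main results are proved in Appendix \ref{a:main}.

\section{Model and the iterated procedure}\label{s:model}
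We first describe the regression and then write the algorithm as the iteration of a random map.

\subsection{Model}
The observations $(y_i,x_i,z_i)\in\R\times\R^{d_x}\times\R^{d_z}$ are i.i.d. and satisfy
\begin{equation}\label{model}
y_i=x_i'\beta+u_i,\qquad x_i=\Pi'z_i+r_i,
\end{equation}
with $z_i$ independent of $(u_i,r_i)$. The scaled error $u_i/\sigma$ has a known symmetric density $\f_u$ with unit variance. Let $\tilde x_i=\Pi'z_i$, $M_{zz}=\E z_iz_i'$ and $M=\Pi'M_{zz}\Pi$. For a cut-off $c>0$ put
\[
\psi=\int_{-c}^c\f_u(y)dy,\qquad \tau_2^c=\int_{-c}^cy^2\f_u(y)dy,\qquad \varsigma_c^2=\frac{\tau_2^c}{\psi},
\]
\[
\rho_\beta=\frac{2c\f_u(c)}{\psi},\qquad \rho_\sigma=\frac{c(c^2-\varsigma_c^2)\f_u(c)}{\tau_2^c}.
\]
Dependence on $c$ is mostly suppressed. We write $\theta=(b',s)'\in\R^p$ with $p=d_x+1$, and $\theta_0=(\beta',\sigma)'$. A dot denotes a derivative and $|\cdot|$ is the Euclidean norm.

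\subsection{The procedure as a random map}
The following is Algorithm 2.1 of Jiao (2026).

\begin{algorithm}\label{alg}
(\textbf{Iterated 2SLS}). Given $\theta$, retain the observations for which $v_i(\theta)=1_{(|y_i-x_i'b|\le cs)}$ equals one. Let $b^+$ be the 2SLS estimate on the retained sample, and let $(s^+)^2$ be its mean squared residual on that sample divided by $\varsigma_c^2$. Put $T_n(\theta)=(b^{+\prime},s^+)'$. From a starting value $\widehat\theta^{(0)}$ compute $\widehat\theta^{(m)}=T_n^m(\widehat\theta^{(0)})$ for $m=1,2,\dots$
\end{algorithm}

Let $w_i=(z_i',x_i')'$ and collect the relevant products in a vector
\[
q_i=q(w_i,u_i)=(1,\ z_iz_i',\ z_ix_i',\ x_ix_i',\ w_iu_i,\ u_i^2).
\]
Put $\widehat\mu_n(\theta)=n^{-1}\sum_{i=1}^nq_iv_i(\theta)$ and $\mu(\theta)=\E q_iv_i(\theta)$. Label the blocks of such a vector $\mu_1,\mu_{zz},\mu_{zx},\mu_{xx},(\mu_{zu},\mu_{xu}),\mu_{uu}$. Then $T_n=\Phi\circ\widehat\mu_n$, where
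\begin{equation}\label{Phi}
\Phi(\mu)=\begin{pmatrix}\beta+\Delta\\ \{(\mu_{uu}-2\Delta'\mu_{xu}+\Delta'\mu_{xx}\Delta)/(\varsigma_c^2\mu_1)\}^{1/2}\end{pmatrix}
\end{equation}
and $\Delta=(\mu_{zx}'\mu_{zz}^{-1}\mu_{zx})^{-1}\mu_{zx}'\mu_{zz}^{-1}\mu_{zu}$. Where this is undefined set $\Phi=\theta_0$. That convention is used only on events of vanishing probability. The fixed points of $T_n$ are the exact solutions of the Huber-skip estimating equations for 2SLS and scale.

A point $h$ is \emph{periodic} for a map $F$ if $F^k(h)=h$ for some $k\ge1$. The least such $k$ is its period, $\mathrm{per}(h)$, and its orbit is a \emph{cycle} of length $k$. Suppose the set $\cR(F)$ of periodic points is finite and non-empty, and let $\bar h(F)$ be its average. The \emph{cycle configuration} of $F$ is the finite point measure
\[
\cP(F)=\sum_{h\in\cR(F)}\delta_{(h-\bar h(F),\,\mathrm{per}(h))}
\]
on $\R^p\times\mathbb N$. Such measures are given the weak topology. In all other cases let $\cP(F)=0$.

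For a map $T$ on a neighbourhood $\Theta$ of $\theta_0$, the \emph{local map} with centre $\vartheta$ is
\begin{equation}\label{localmap}
F(h)=n\{T(\vartheta+h/n)-\vartheta\},\qquad h\in n(\Theta-\vartheta).
\end{equation}
Its cycle configuration does not depend on $\vartheta$. For the restriction of $T_n$ to $\Theta$ we denote this configuration by $\cP_n$, the set of periodic points of $T_n$ by $\cR_n$, and the number of fixed points by $N_n$.

\section{The main results}\label{s:main}
After the assumptions we give the first order theorem. The limit law of the cycles, the existence of fixed points and the number of iterations follow in turn.

\subsection{Assumptions}
\begin{assumption}\label{A}
Let $\mathcal C\subset[c_+,\infty)$ with $c_+>0$. In the model (\ref{model}) suppose\\
$(i)$ $\E(u_i^4+|r_i|^4+|z_i|^4)<\infty$, $M_{zz}>0$ and $\operatorname{rank}\Pi=d_x$;\\
$(ii)$ $u_i/\sigma$ has a conditional density $\f(y|r)$ given $r_i=r$, which is positive and continuously differentiable in $y$, and for some constant $C$
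\[
\f(y|r)+|\dot\f(y|r)|\le C\{1+|y|/(1+|r|)\}^{-4};
\]
$(iii)$ either $\E z_i=0$, or $(u_i,r_i)$ has the same distribution as $-(u_i,r_i)$;\\
$(iv)$ $\sup_{c\in\mathcal C}\max(\rho_\beta,\rho_\sigma)<1$.
\end{assumption}

These conditions are weaker than those used by Jiao (2026), who requires nine moments of $z_i$, $\E z_i=0$ and a positive density for $r_i$. That paper also bounds the conditional density and its derivative, multiplied by powers of $y$ up to eight, uniformly in $r$. Such a uniform bound fails for correlated normal errors, which the factor $1+|r|$ in $(ii)$ accommodates. The second option in $(iii)$ permits an intercept.

Condition $(iv)$ is inequality (3.1) of Jiao (2026), which we assume explicitly. For normal $\f_u$ it holds with $\mathcal C=[c_+,\infty)$. Indeed, $\rho_\beta=1-\varsigma_c^2$ and $\rho_\sigma=d\log\varsigma_c/d\log c$. The latter is below one because $\varsigma_c^2/c^2$ is the second moment of the density proportional to $\exp(-c^2t^2/2)$ on $[-1,1]$, which has a negative derivative in $c$. Both coefficients are continuous and vanish as $c\to\infty$.

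\subsection{Contraction from a fixed neighbourhood}
Let $\chi=\E r_iu_i1_{(|u_i|\le c\sigma)}$ and define the kernel $\phi=(\phi_\beta',\phi_\sigma)'$ by
\[
\phi_\beta(z,u)=\psi^{-1}M^{-1}\Pi'zu,\qquad
\phi_\sigma(z,u)=\frac{u^2-\varsigma_c^2\sigma^2-2\chi'\phi_\beta(z,u)}{2\sigma\tau_2^c}.
\]
The linearised recursion has the coefficient matrix
\begin{equation}\label{Gamma}
\Gamma=\begin{pmatrix}\rho_\beta I_{d_x}&0\\ \gamma'&\rho_\sigma\end{pmatrix},\qquad
\gamma=\frac{c^2-\varsigma_c^2}{2\tau_2^c}\E r_i\{\f(c|r_i)-\f(-c|r_i)\}-\frac{\rho_\beta}{\sigma\tau_2^c}\chi,
\end{equation}
and the fixed point
\[
\theta^*=\theta_0+(I-\Gamma)^{-1}n^{-1}\sum_{i=1}^n\phi(z_i,u_i)1_{(|u_i|\le c\sigma)}.
\]
This is the statistic in Theorem 3.5 of Jiao (2026), with $M$ in place of its sample version.

\begin{theorem}\label{t:first}
Consider Algorithm \ref{alg} under Assumption \ref{A}. There are a norm $\|\cdot\|$, an open ball $\Theta$ around $\theta_0$, a constant $\lambda<1$ and variables $\varepsilon_n=\oP(1)$ such that, with probability tending to one, $T_n(\Theta)\subset\Theta$ and
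\[
\|T_n^m(\theta)-\theta^*\|\le\lambda^m\|\theta-\theta^*\|+n^{-1/2}\varepsilon_n
\]
for all $c\in\mathcal C$, all $\theta\in\Theta$ and all $m\ge0$.
\end{theorem}

A root-$n$ consistent start gives back the tightness and fixed point theorems of Jiao (2026, Theorems 3.3 and 3.5). Any other start in $\Theta$ gives the same expansion after $\mathrm O(\log n)$ steps. Letting $m\to\infty$ along a cycle shows that every periodic point equals $\theta^*+\oP(n^{-1/2})$. For fixed $c$, its regression component $\widehat\beta$ therefore satisfies
\begin{equation}\label{normal}
n^{1/2}(\widehat\beta-\beta)\toD\mathsf N\Big[0,\frac{\tau_2^c}{\{\psi-2c\f_u(c)\}^2}\sigma^2M^{-1}\Big].
\end{equation}

\subsection{The limit law of fixed points and cycles}
From now on $c\in\mathcal C$ is fixed and $\Theta$ is as in Theorem \ref{t:first}.

\begin{theorem}\label{t:law}
Consider Algorithm \ref{alg} under Assumption \ref{A}. As $n\to\infty$:\\
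$(a)$ for some constant $C$, with probability tending to one, $T_n^m(\Theta)=\cR_n$ for all $m\ge C\log n$;\\
$(b)$ $\cP_n\toD\cP$, where $\cP$ is the non-empty finite point process with law (\ref{Q}) below; in particular $n\operatorname{diam}\cR_n$ and the numbers of cycles of each length converge jointly in distribution;\\
$(c)$ $N_n\toD N$, where $N$ has the law (\ref{Nlaw}) below and
\[
\E N=\frac{1}{(1-\rho_\beta)^{d_x}(1-\rho_\sigma)}.
\]
\end{theorem}

Thus any two late iterates differ by $\OP(n^{-1})$, whatever their starting values in $\Theta$. This rate cannot be improved: $\E N>1$ implies $\PP(N\ge2)>0$, so the limit of $n\operatorname{diam}\cR_n$ is not identically zero. Table \ref{tab} evaluates the mean for normal errors.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
$c$&$\rho_\beta$&$\rho_\sigma$&$\E N$, $d_x=1$&$\E N$, $d_x=2$&$\E N$, $d_x=5$\\
\midrule
1.645&0.377&0.630&4.3&7.0&28.8\\
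1.960&0.241&0.490&2.6&3.4&7.8\\
2.576&0.075&0.232&1.4&1.5&1.9\\
\bottomrule
\end{tabular}
\caption{Mean of the limiting number of fixed points for standard normal $\f_u$.}\label{tab}
\end{table}

\subsection{Existence of a fixed point}
A mean above one does not guarantee that a fixed point exists. On this question least squares and instrumental variables differ.

\begin{theorem}\label{t:cycle}
Consider Algorithm \ref{alg} under Assumption \ref{A}.\\
$(a)$ If $r_i=0$, so that 2SLS is least squares, then with probability tending to one every cycle in $\Theta$ is a fixed point, and $\PP(N=0)=0$.\\
$(b)$ If the support of $r_i$ contains a line through the origin, then for every $k\ge2$
\[
\lim_{n\to\infty}\PP(\text{the length of every cycle in $\Theta$ is a multiple of $k$})>0.
\]
In particular $\PP(N_n=0)\to\PP(N=0)>0$.
\end{theorem}

The support condition in $(b)$ holds under the assumptions of Jiao (2026), and also in the simulation design of that paper. So, with probability bounded away from zero, the algorithm fails to converge from every start in $\Theta$. Comparing the current iterate with a fixed number of its predecessors does not cure this, since $k$ is arbitrary.

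\begin{remark}
Retaining an observation on the trimming boundary moves its own fitted value towards $y_i$ by an amount that is, to first order, proportional to $x_i'M^{-1}\tilde x_i$. In least squares this is non-negative. With instruments it can be negative, and the observation can then be accepted when it is left out and rejected when it is put back.
\end{remark}

\subsection{The number of iterations}
Let $m_n$ be the first $m$ with $\widehat\theta^{(m)}\in\cR_n$. The inequality $\varsigma_c^2<c^2/3$ below is equivalent to $\rho_\beta<\rho_\sigma$. It holds whenever $\f_u$ is strictly decreasing on $[0,c]$.

\begin{theorem}\label{t:time}
Consider Algorithm \ref{alg} started at the full-sample 2SLS estimate and its root mean squared residual. Suppose Assumption \ref{A} holds and $\varsigma_c^2<c^2/3$. Then
\[
m_n=\frac{\log n}{2\log(1/\rho_\sigma)}+\OP(1).
\]
\end{theorem}

Cycle lengths are $\OP(1)$ by Theorem \ref{t:law}. The same formula therefore gives the first step at which the retained sample repeats an earlier one, and the estimate at that step satisfies (\ref{normal}).

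\section{The local empirical process and its Poisson limit}\label{s:local}
The limit law needs little of the structure in (\ref{model}). This section allows heteroskedasticity, asymmetry, contamination and a misspecified reference density. The point $\theta_0$ is now any attracting fixed point of the population map $\Phi\circ\mu$.

\subsection{Assumptions}
\begin{assumption}\label{B}
Fix $c>0$ and any constant $\varsigma_c>0$. Let $(y_i,x_i,z_i)$ be i.i.d., let $\theta_0=(\beta',\sigma)'$ with $\sigma>0$, and put $u_i=y_i-x_i'\beta$. Suppose\\
$(i)$ $(u_i,w_i)$ has finite fourth moments, and $u_i/\sigma$ has a conditional density $\f(y|w)$ satisfying Assumption \ref{A}$(ii)$ with $w$ in place of $r$;\\
$(ii)$ $\mu_{zz}(\theta_0)>0$, $\operatorname{rank}\mu_{zx}(\theta_0)=d_x$ and $\Phi\{\mu(\theta_0)\}=\theta_0$;\\
$(iii)$ $\Gamma=A\dot\mu(\theta_0)$ has spectral radius below one, where $A=\dot\Phi\{\mu(\theta_0)\}$.
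\end{assumption}

Lemma \ref{l:implies} shows that Assumption \ref{A} implies Assumption \ref{B}, with $\Gamma$ as in (\ref{Gamma}). Fix a norm with $\|\Gamma\|<1$ and a number $\lambda\in(\|\Gamma\|,1)$. Let $\Theta=\{\theta:\|\theta-\theta_0\|<\delta\}$ and $D=\det(I-\Gamma)>0$.\footnote{The norm is taken to be semialgebraic. For each $n$ the suprema and events below are then defined by finitely many polynomial conditions and quantifiers, so they are measurable.}

\subsection{Asymptotic results}
An observation on the trimming boundary is described by $w$ and the sign $\epsilon=\pm1$ of its residual. Define
\[
\nu(\{\epsilon\}\times dw)=\sigma^{-1}\f(\epsilon c|w)\PP(w_i\in dw),\qquad \ell=(\epsilon x',c)',\qquad a=Aq(w,\epsilon c\sigma).
\]
Let $\Xi=\{(t_j,\epsilon_j,w_j)\}$ be a Poisson process with intensity $dt\,d\nu$, where $t\in\R$, and put
\[
Z(h)=\sum_ja_j\{1_{(t_j\le\ell_j'h)}-1_{(t_j\le0)}\},\qquad h\in\R^p.
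\]
Only finitely many hyperplanes $\ell_j'h=t_j$ meet a bounded set. The shear $t\mapsto t-\ell'h_0$ preserves the intensity, so for every $h_0$
\begin{equation}\label{stat}
Z(h_0+\cdot)-Z(h_0)\overset{\mathsf D}{=}Z.
\end{equation}
For $\eta\in\R^p$ we write $\eta+Z$ for the map $h\mapsto\eta+Z(h)$. Almost surely each of these maps has a finite non-empty set of periodic points, see Lemma \ref{l:fatou}.

Call $\vartheta\in\Theta$ an \emph{$H$-regular centre} for $T$ if the local map (\ref{localmap}) satisfies
\begin{gather}
\|F(h)-\Gamma h\|\le H(1+\|h\|^{3/4})+C_1\|h\|^2/n\quad\text{on its domain},\label{R1}\\
F\text{ takes at most }2^{HR^2}\text{ values on }\{\|h\|\le R\}\text{ for each }R\ge1.\label{R2}
\end{gather}
Here $C_1$ is the constant in (\ref{incr}) below, which does not depend on $\delta$. We take $\delta$ so small that $\|\Gamma\|+2C_1\delta<\lambda$. Since $\|h\|\le2\delta n$, (\ref{R1}) then gives a number $R_H\ge1$, not depending on $n$, with
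\begin{equation}\label{absorb}
\|F(h)\|\le\lambda\max(\|h\|,R)\qquad\text{for all }R\ge R_H.
\end{equation}
Each ball of radius $R\ge R_H$ is thus invariant and contains all periodic points.

\begin{theorem}\label{t:gen}
Suppose Assumption \ref{B} holds and $\delta$ is sufficiently small.\\
$(a)$ For any $H_n\to\infty$, with probability tending to one, $T_n$ maps $\Theta$ into itself and has an $H_n$-regular centre.\\
$(b)$ $\cP_n\toD\cP$, where for measurable $\Psi\ge0$ and any probability density $g$ on $\R^p$
\begin{equation}\label{Q}
\E\Psi(\cP)=\frac1D\,\E\int_{\R^p}\Psi\{\cP(\eta+Z)\}\,g\{\bar h(\eta+Z)\}\,d\eta.
\end{equation}
\end{theorem}

The next result is a formula of Kac--Rice type. Let $N$ be the number of points of period one in $\cP$. Let $N^0$ be the number of solutions of $Z(h)=h$, so that $N^0\ge1$ because $Z(0)=0$.

\begin{theorem}\label{t:palm}
Suppose Assumption \ref{B} holds. Then $\E\{N\Psi(\cP)\}=D^{-1}\E\Psi\{\cP(Z)\}$ for measurable $\Psi\ge0$. In particular $\E N=1/D$ and
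\begin{equation}\label{Nlaw}
\PP(N=j)=\frac{\PP(N^0=j)}{jD}\quad(j\ge1),\qquad \PP(N=0)=1-\frac{\E(1/N^0)}{D}.
\end{equation}
\end{theorem}

\section{Conclusion and discussion}\label{s:concl}
Iterated trimmed 2SLS settles in logarithmic time into a set of diameter $\OP(n^{-1})$. That set may contain several fixed points or none. All its points share one first order expansion, so the standard errors of Jiao (2026) remain valid when the algorithm is stopped at the first repeated sample.

The results are local and say nothing about cycles outside $\Theta$. The limit law is for a fixed cut-off and fixed dimension, and $\E N$ is the mean of that law; convergence of $\E N_n$ is not claimed. The probability of having no fixed point is characterised by (\ref{Nlaw}) and shown to be positive, but we have not evaluated it numerically.

\appendix
\section{Some inequalities and stability results}\label{a:ineq}
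Throughout, $C$ is a constant that may change from line to line. Let $\Theta_0$ be the Euclidean ball of radius $\min(1,\sigma/2)$ around $\theta_0$, and take $\Theta\subset\Theta_0$. Write $\mathbb G_n=n^{1/2}(\widehat\mu_n-\mu)$.

We use two facts from van der Vaart and Wellner (1996, Theorems 2.5.2, 2.6.7, 2.14.1) about a suitably measurable VC-subgraph class with envelope $\bar\varphi$. It is Donsker if $\E\bar\varphi^2<\infty$. Moreover, for i.i.d. arguments,
\begin{equation}\label{max}
\E\sup_\varphi\Big|\sum_{i=1}^n(\varphi_i-\E\varphi_i)\Big|\le C\,\E\Big(\sum_{i=1}^n\bar\varphi_i^2\Big)^{1/2},
\end{equation}
where $C$ depends only on the VC index. The sets $\{|y-x'b|\le t\}$ form a VC class. Multiplying their indicators by a fixed function and adding a fixed function gives a VC-subgraph class whose index is bounded in terms of $d_x$.

\begin{lemma}\label{l:smooth}
Suppose Assumption \ref{B}$(i)$ holds. Uniformly in $c\ge c_+$, the function $\mu$ has two bounded continuous derivatives on $\Theta_0$, and
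\[
\sup_{\theta\in\Theta_0}|\mathbb G_n(\theta)|=\OP(1),\qquad
\sup_{|\theta-\theta_0|\le n^{-1/4}}|\mathbb G_n(\theta)-\mathbb G_n(\theta_0)|=\oP(1).
\]
Further, $\dot\mu(\theta_0)=\int q(w,\epsilon c\sigma)\ell'd\nu$.
\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{l:smooth}}}]
The density bound gives
\begin{equation}\label{dens}
(1+|w|+|t|)^j\{\f(t/\sigma|w)+|\dot\f(t/\sigma|w)|\}\le C(1+|w|)^j,\qquad0\le j\le4.
\end{equation}
With $t_\pm=x'(b-\beta)\pm cs$ we have $\mu(\theta)=\E\int_{t_-}^{t_+}q(w,t)\sigma^{-1}\f(t/\sigma|w)dt$. The limits $t_\pm$ are affine in $\theta$. On $\Theta_0$ their gradients are bounded by $|x|+c\le C(|x|+|t_\pm|)$. As $q$ is quadratic, (\ref{dens}) bounds the first two derivatives of the inner integral by $C(1+|w|)^4$. Differentiation under the expectation gives the claims about $\mu$.

The same argument, applied to the conditional distribution function at $t_\pm$, gives $\PP\{v_i(\theta)\ne v_i(\theta_0)\}\le C|\theta-\theta_0|$. Since $\E|q_i|^2<\infty$, it follows that $q_iv_i(\theta)-q_iv_i(\theta_0)\to0$ in $L^2$ as $\theta\to\theta_0$, uniformly in $c$. The Donsker property of the class indexed by $(\theta,c)$ gives the claims about $\mathbb G_n$.
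\end{proof}

Under Assumption \ref{B} we thus have $\Gamma=\int a\ell'd\nu$. For small $\delta$, Taylor expansion of $\Phi$ and $\mu$ gives, uniformly on $\Theta$,
\begin{equation}\label{taylor}
T_n(\theta)=\theta_0+\Gamma(\theta-\theta_0)+n^{-1/2}A\mathbb G_n(\theta)+\mathrm O(\|\theta-\theta_0\|^2)+\OP(n^{-1}).
\end{equation}

The next lemma controls increments around a deterministic centre $\vartheta=(b',s)'$ on all scales at once, by peeling as in Kim and Pollard (1990). For $h=(h_b',h_s)'$ let $\omega(x)=\sup_{\|h\|\le1}(|x'h_b|+c|h_s|)$, and define
\begin{align*}
I_n(\vartheta,R)&=\{i:\ n\big||y_i-x_i'b|-cs\big|\le R\,\omega(x_i)\},\\
W_n(h)&=\textstyle\sum_{i=1}^nq_i\{v_i(\vartheta+h/n)-v_i(\vartheta)\},\\
K_n(\vartheta)&=\sup_{h\in n(\Theta_0-\vartheta)}\frac{|W_n(h)-\E W_n(h)|}{1+\|h\|^{3/4}}+\sup_{R\ge1}\frac{\#I_n(\vartheta,R)}{R^2}.
\end{align*}
For $\|h\|\le R$ only the indices in $I_n(\vartheta,R)$ contribute to $W_n(h)$.

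\begin{lemma}\label{l:mod}
Under Assumption \ref{B}$(i)$, $\sup_n\sup_{\vartheta\in\Theta_0}\E K_n(\vartheta)<\infty$.
\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{l:mod}}}]
Given $w_i$, membership of $I_n(\vartheta,R)$ confines $u_i$ to a set of length at most $4R\omega(x_i)/n$. So (\ref{dens}) gives
\[
\E\sum_{i\in I_n(\vartheta,R)}(1+|q_i|^{3/2})\le CR\,\E(1+|w_i|)^4\le CR.
\]
Apply (\ref{max}) to each coordinate with envelope $\bar\varphi_i=|q_i|1_{\{i\in I_n(\vartheta,R)\}}$. The inequality $(\sum\bar\varphi_i^2)^{1/2}\le(\sum\bar\varphi_i^{3/2})^{2/3}$ and Jensen's inequality give $\E\sup_{\|h\|\le R}|W_n-\E W_n|\le CR^{2/3}$. Summing over $R=2^j$ yields $\E K_n\le C\sum_{j\ge0}(2^{-j/12}+2^{-j})$.
\end{proof}

We now introduce the perturbation. Let $\mathcal W$ be the linear span of the support of $w_i$. Let $\mathcal U$ be the space of moment vectors whose first four blocks vanish and whose last two blocks range over $\mathcal W\times\R$. Since $\mu_{zz}(\theta_0)>0$, the block $\mu_{zu}$ takes all values on $\mathcal U$. In (\ref{Phi}), $\Delta$ is a linear function of $\mu_{zu}$ of rank $d_x$. The entry $\mu_{uu}$ affects only the last coordinate of $\Phi$, with a non-zero derivative. Hence there is a linear map $B:\R^p\to\mathcal U$ with $AB=I$. Put
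\[
T_n^\xi(\theta)=\Phi\{\widehat\mu_n(\theta)+B\xi/n\},\qquad\theta\in\Theta,\ \xi\in\R^p.
\]

\begin{lemma}\label{l:tv}
Suppose Assumption \ref{B} holds and $\delta$ is small. The total variation distance between the laws of $T_n^\xi$ and $T_n$, as maps on $\Theta$, is at most $C|\xi|n^{-1/2}+\mathrm o(1)$, uniformly in $\xi$.
\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{l:tv}}}]
\emph{$1$. Observations that are always retained.} Choose $\bar x$ so that the law of $w_i$ restricted to $\{|x_i|\le\bar x\}$ has a support spanning $\mathcal W$. Call $i$ interior if $|x_i|\le\bar x$ and $|u_i|\le c\sigma/4$. For small $\delta$, interior observations have $v_i=1$ throughout $\Theta$. Let $\mathcal G$ be generated by all $w_i$, the set of interior indices, and the $u_i$ of the other indices. Then $n\widehat\mu_n(\cdot)$ is a $\mathcal G$-measurable function plus the vector $U=\sum_{i\text{ interior}}(w_iu_i,u_i^2)\in\mathcal U$. It suffices to compare the conditional laws of $U$ and $U+B\xi$. Given $\mathcal G$, the interior $u_i$ are independent and have densities.

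\emph{$2$. A smooth component.} Let $d=\dim\mathcal W$ and split the sample into blocks of length $2d+2$. With positive probability each half of a block consists of interior observations whose $w_i$ span $\mathcal W$. For such a half, the Jacobian determinant of $(u_i)\mapsto\sum(w_iu_i,u_i^2)$ is a non-zero linear function. Its sum therefore has a conditional density on $\mathcal U$.

The convolution of two densities dominates the convolution of their bounded truncations, which is continuous and not identically zero. So the conditional density of the block sum exceeds a positive rational number on a ball with rational centre and radius. There are countably many such choices, and one of them has positive probability. Hence there are $\alpha>0$ and a fixed density $\pi$, with $\pi^{1/2}$ smooth and compactly supported, such that with positive probability the conditional density of a block sum is at least $\alpha\pi$.

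\emph{$3$. Splitting.} As in Nummelin (1978), generate each such block sum from $\pi$ with probability $\alpha$, and from the remaining part of its law otherwise. The number $L$ of draws from $\pi$ is binomial, so $\PP(L<n/C)\to0$. Condition on everything except these $L$ draws. Shifting each by $B\xi/L$ shifts $U$ by $B\xi$. For one draw this changes the law by at most $C|\xi|^2/L^2$ in squared Hellinger distance. That distance is subadditive over products, so the total variation distance is at most $C|\xi|L^{-1/2}$.
\end{proof}

The last lemma is deterministic. Let $J$ be a finite set. A \emph{threshold map} has the form $F=Y\circ S$, where $S(h)=\{j\in J:t_j\le\ell_j'h\}$ and $Y$ maps subsets of $J$ to $\R^p$.

\begin{lemma}\label{l:stable}
Suppose no value of $Y$ lies on a hyperplane $\ell_j'h=t_j$ or on the sphere $\|h\|=R$. Let $F_n$ be threshold maps with the same $J$ whose data $(t_j^n,\ell_j^n,Y_n)$ converge to those of $F$. For large $n$, the cycles of $F_n$ and $F$ contained in $\{\|h\|\le R\}$ correspond one to one, with equal lengths and converging points.
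\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{l:stable}}}]
The map $Y$ carries the periodic points of $S\circ Y$ bijectively onto those of $Y\circ S$ and preserves periods. The finitely many inequalities that determine $S\circ Y$ are strict, so $S_n\circ Y_n=S\circ Y$ for large $n$. Likewise a value of $Y_n$ eventually lies in the ball exactly when the corresponding value of $Y$ does.
\end{proof}

\section{Proofs of the local process results}\label{a:local}
We first work at a deterministic centre and then integrate over the centre. Assumption \ref{B} is in force and $\delta$ is small.

\subsection{A deterministic centre}
Fix $\zeta\in\R^p$ and put $\vartheta_n=(b_n',s_n)'=\theta_0+n^{-1/2}\zeta$. Let $\epsilon_i$ be the sign of $y_i-x_i'b_n$ and let $t_i=n(|y_i-x_i'b_n|-cs_n)$. Denote the point process $\{(t_i,\epsilon_i,w_i)\}_{i\le n}$ by $\Xi_n$. Its points in $\mathcal D_R=\{|t|\le R\omega(x)\}$ are those indexed by $I_n(\vartheta_n,R)$. Convergence of $\Xi_n$ will mean joint convergence of its restrictions to $\mathcal D_R$, $R\in\mathbb N$, as finite point measures. Let $\Lambda_n=A\mathbb G_n(\theta_0)$.

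\begin{lemma}\label{l:pois}
$(\Lambda_n,\Xi_n)\toD(\Lambda,\Xi)$, where $\Lambda$ is centred normal and independent of $\Xi$.
\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{l:pois}}}]
For each sign, the intensity of $\Xi_n$ relative to $dt\,\PP(w_i\in dw)$ is
\[
\sigma^{-1}\f[\{x'(b_n-\beta)+\epsilon(cs_n+t/n)\}/\sigma\,|\,w]\,1_{(t>-ncs_n)}.
\]
This is bounded and tends to $\sigma^{-1}\f(\epsilon c|w)$, hence converges in $L^1(\mathcal D_R)$. Let $V=\mathsf{Var}\,\Lambda_n$, let $e\in\R^p$, and let $\varphi\ge0$ be measurable and vanish outside some $\mathcal D_R$. By independence,
\[
\E\exp\Big(\mathrm ie'\Lambda_n-\int\varphi\,d\Xi_n\Big)=\Big[1-\frac{e'Ve}{2n}-\frac1n\int\{1-\exp(-\varphi)\}dt\,d\nu+\mathrm o(n^{-1})\Big]^n.
\]
The cross term is $\mathrm o(n^{-1})$ by the Cauchy--Schwarz inequality, since it is bounded by $n^{-1/2}$ times the integral of a fixed square integrable variable over an event of probability $\mathrm O(n^{-1})$. The limit is the product of a normal characteristic function and the Laplace functional of $\Xi$.
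\end{proof}

Let $F_n^\xi$ be the local map of $T_n^\xi$ with centre $\vartheta_n$. Given $H_n\to\infty$, let $\mathcal E_n$ be the class of maps of $\Theta$ into itself that have an $H_n$-regular centre. Let $\mathbb M$ be the image of $\PP\otimes d\eta$ under the map $(Z,\eta)\mapsto\{\bar h(\eta+Z),\cP(\eta+Z)\}$.

\begin{lemma}\label{l:fatou}
Almost surely
\begin{equation}\label{growth}
K=\sup_h\frac{\|Z(h)-\Gamma h\|}{1+\|h\|^{3/4}}<\infty,
\end{equation}
and $\cR(\eta+Z)$ is finite and non-empty for all $\eta$. For $0<\kappa\le1$ and bounded continuous $\Psi,g\ge0$,
\begin{multline*}
\liminf_{n\to\infty}\E\int_{|\xi|\le\kappa n^{1/2}}1_{(T_n^\xi\in\mathcal E_n)}\Psi\{\cP(F_n^\xi)\}g\{\bar h(F_n^\xi)\}d\xi\\
\ge\PP\{|\Lambda-(I-\Gamma)\zeta|<\kappa\}\,\mathbb M(g\otimes\Psi).
\end{multline*}
\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{l:fatou}}}]
\emph{$1$. Almost sure representation.} Put $\eta_n(\xi)=F_n^\xi(0)$. By (\ref{taylor}) and Lemma \ref{l:smooth},
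\[
n^{-1/2}\eta_n(0)=\Lambda_n-(I-\Gamma)\zeta+\oP(1).
\]
The variables $H_n^0=1+\|\zeta\|+\sup|\mathbb G_n|+K_n(\vartheta_n)$ are tight by Lemmas \ref{l:smooth} and \ref{l:mod}. Pass to a subsequence that attains the lower limit and along which $\{n^{-1/2}\eta_n(0),\Xi_n,H_n^0\}$ converges in law. Call the limit $\{\Lambda-(I-\Gamma)\zeta,\Xi,H^0\}$. By Skorokhod's theorem, and by drawing each sample from its conditional law given this triple, we may take the convergence to be almost sure. Fix an outcome and let $n$ be large.

\emph{$2$. Increments.} For $|\xi|\le n^{1/2}$ we have $F_n^\xi(h)-F_n^\xi(0)=\bar AW_n(h)$, where $\bar A$ is the average of $\dot\Phi$ along the segment joining the two moment vectors. Both ends are within $C\varpi$ of $\mu(\theta_0)$, where $\varpi=H^0n^{-1/2}+\|h\|/n$. So $|\bar A-A|\le C\varpi$. Lemma \ref{l:smooth} gives $|\E W_n(h)|\le C\|h\|$ and $|\E W_n(h)-\dot\mu(\theta_0)h|\le C\varpi\|h\|$. Write
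\[
\bar AW_n-\Gamma h=\bar A(W_n-\E W_n)+(\bar A-A)\E W_n+A\{\E W_n-\dot\mu(\theta_0)h\},
\]
and note that $n^{-1/2}\|h\|\le C\|h\|^{1/2}$ on the domain. We obtain
\begin{equation}\label{incr}
\|F_n^\xi(h)-F_n^\xi(0)-\Gamma h\|\le C_1H^0(1+\|h\|^{3/4})+C_1\|h\|^2/n,
\end{equation}
with $C_1$ not depending on $\zeta$ or on the small radius $\delta$. Also $T_n^\xi-\Phi\circ\mu\to0$ uniformly, and $\Phi\circ\mu$ maps $\Theta$ into the ball of radius $\lambda\delta$. Thus $T_n^\xi(\Theta)\subset\Theta$.

\emph{$3$. The limit field.} Fix $R\in\mathbb N$. The finitely many points of $\Xi_n$ in $\mathcal D_R$ converge to those of $\Xi$. For these observations $u_i\to\epsilon_ic\sigma$, and $v_i(\vartheta_n+h/n)=1_{(t_i\le\ell_i'h)}$ on $\|h\|\le R$ for large $n$. On this ball $F_n^\xi-F_n^\xi(0)$ is therefore a threshold map. Its data converge to those of $Z$, uniformly in $|\xi|\le n^{1/2}$, because $\bar A\to A$.

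It follows from (\ref{incr}) that $\|Z(h)-\Gamma h\|\le C_1H^0(1+\|h\|^{3/4})$ off the hyperplanes. The bound holds on them too, because $Z$ is right-continuous in the last coordinate. This proves (\ref{growth}). Hence $\eta+Z$ satisfies (\ref{absorb}) for a suitable radius. It takes finitely many values on each ball, so its periodic set is finite and non-empty.

\emph{$4$. Change of variables.} Suppose $|\Lambda-(I-\Gamma)\zeta|<\kappa$. Since $AB=I$, we have $\dot\eta_n=I+\mathrm O(n^{-1/2})$ on the ball $|\xi|\le\kappa n^{1/2}$. So $\eta_n$ is injective there, its Jacobian tends to one, and $\eta_n(\xi)=\eta_n(0)+\xi+\mathrm O(1)$. For fixed $\eta$ and large $n$, the map $\xi\mapsto\xi+\eta-\eta_n(\xi)$ is a contraction of that ball into itself. Its fixed point $\xi_n$ solves $\eta_n(\xi_n)=\eta$.

By (\ref{incr}) and the bound $\#I_n(\vartheta_n,R)\le H_n^0R^2$, the centre $\vartheta_n$ is $H$-regular for $T_n^{\xi_n}$ with $H=\|\eta\|+(C_1+2)H^0$. So eventually $T_n^{\xi_n}\in\mathcal E_n$. For an integer $R\ge R_H$, the ball of radius $R$ contains all cycles of $F_n^{\xi_n}$ and of $\eta+Z$.

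Outside a null set of $\eta$, no sum of $\eta$ and a finite integer combination of the $a_j$ lies on a hyperplane of $\Xi$ or on a sphere of integer radius. For such $\eta$, Lemma \ref{l:stable} gives $\cP(F_n^{\xi_n})\to\cP(\eta+Z)$ and $\bar h(F_n^{\xi_n})\to\bar h(\eta+Z)$. Substitute $\eta=\eta_n(\xi)$ in the integral and apply Fatou's lemma to $d\eta$ and to $\PP$. Independence of $\Lambda$ and $\Xi$ gives the product in the statement.
\end{proof}

\subsection{Averaging over the centre}
\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{t:gen}}}]
\emph{$1$. A lower bound.} Let $0\le\Psi\le1$ be continuous and let $g$ be a continuous density with compact support. Let $V_\kappa$ be the volume of the Euclidean ball of radius $\kappa$ in $\R^p$. By Lemma \ref{l:tv},
\[
\E1_{(T_n\in\mathcal E_n)}\Psi(\cP_n)+C\kappa+\mathrm o(1)\ge\frac{n^{-p/2}}{V_\kappa}\E\int_{|\xi|\le\kappa n^{1/2}}1_{(T_n^\xi\in\mathcal E_n)}\Psi\{\cP(F_n^\xi)\}d\xi.
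\]
The integrand does not depend on the centre. If $\bar\theta$ is the average of the periodic points of $T_n^\xi$, then $\bar h(F_n^\xi)=n(\bar\theta-\theta_0)-n^{1/2}\zeta$. Hence $n^{-p/2}=\int g\{\bar h(F_n^\xi)\}d\zeta$. Insert this identity, move the integral over $\zeta$ outside, and apply Fatou's lemma and Lemma \ref{l:fatou}. Since $\int\PP\{|\Lambda-(I-\Gamma)\zeta|<\kappa\}d\zeta=V_\kappa/D$, letting $\kappa\downarrow0$ gives
\begin{equation}\label{lower}
\liminf_{n\to\infty}\E1_{(T_n\in\mathcal E_n)}\Psi(\cP_n)\ge D^{-1}\mathbb M(g\otimes\Psi).
\end{equation}

\emph{$2$. Translation invariance.} Moving the origin to $h_0$ turns $\eta+Z$ into the map
\[
\{\eta+Z(h_0)-h_0\}+\{Z(h_0+\cdot)-Z(h_0)\}.
\]
This subtracts $h_0$ from $\bar h$ and leaves $\cP$ unchanged. By (\ref{stat}) and the invariance of $d\eta$, the measure $\mathbb M$ is translation invariant in its first argument. By (\ref{lower}), $\mathbb M(g\otimes1)\le D$. Therefore
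\begin{equation}\label{product}
\mathbb M=D\cdot(\text{Lebesgue measure})\otimes Q
\end{equation}
for a measure $Q$ of total mass $|Q|\le1$.

\emph{$3$. The mass is one.} Put $h_\eta=(I-\Gamma)^{-1}\eta$ and let $d$ be the largest distance from $h_\eta$ to a periodic point of $\eta+Z$. Every periodic point is the image of a periodic point, so (\ref{growth}) gives $d\le\|\Gamma\|d+K\{1+(\|h_\eta\|+d)^{3/4}\}$. Thus $d=\mathrm o(\|\eta\|)$ as $\|\eta\|\to\infty$, and $L^{-1}\bar h(L\eta+Z)\to h_\eta$ as $L\to\infty$. With $O=(0,1)^p$, Fatou's lemma yields
\[
D|Q|=\liminf_{L\to\infty}\E\int1_{\{L^{-1}\bar h(L\eta+Z)\in O\}}d\eta\ge\int1_{(h_\eta\in O)}d\eta=D.
\]
The first equality holds for each $L$, by (\ref{product}). So $Q$ is a probability measure, and it is the law in (\ref{Q}).

\emph{$4$. Conclusion.} The right side of (\ref{lower}) equals $\int\Psi\,dQ$. Taking $\Psi=1$ proves $(a)$. Applying (\ref{lower}) to $\Psi$ and to $1-\Psi$ proves $(b)$.
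\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{t:palm}}}]
The point $h$ is fixed by $\eta+Z$ exactly when $\eta=h-Z(h)$. The map $h\mapsto h-Z(h)$ is a translation on each of countably many cells. Hence, for a density $g$,
\[
\int\Psi\{\cP(\eta+Z)\}\sum_{h:\,\eta+Z(h)=h}g(h)\,d\eta=\int\Psi[\cP\{h-Z(h)+Z\}]\,g(h)\,dh.
\]
The left side has expectation $D\,\E\{N\Psi(\cP)\}$ by (\ref{product}). The right side has expectation $\E\Psi\{\cP(Z)\}$, by moving the origin to $h$ and using (\ref{stat}). Now take $\Psi=1$, and then the indicator of exactly $j$ fixed points.
\end{proof}

\section{Proofs of the main results}\label{a:main}
\subsection{Contraction and the limit law}
\begin{lemma}\label{l:implies}
Assumption \ref{A} implies Assumption \ref{B} for every $c\in\mathcal C$. Moreover $Aq(w,u)=\phi(z,u)$, $\E\phi(z_i,u_i)v_i(\theta_0)=0$, and $\Gamma$ is given by (\ref{Gamma}).
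\end{lemma}

\begin{proof}[\textnormal{\textbf{Proof of Lemma \ref{l:implies}}}]
Condition $(i)$ holds because $\f(y|w)=\f(y|r)$ and $|r|\le C|w|$. Assumption \ref{A}$(iii)$ gives $\E z_i\,\E r_i'1_{(|u_i|\le t)}=0$ for all $t>0$. Differentiating in $t$ gives
\begin{equation}\label{orth}
\E z_i\,\E r_i'\{\f(c|r_i)+\f(-c|r_i)\}=0.
\end{equation}
At $\theta_0$ we have
\[
\mu_1=\psi,\quad\mu_{zz}=\psi M_{zz},\quad\mu_{zx}=\psi M_{zz}\Pi,\quad\mu_{zu}=0,\quad\mu_{xu}=\chi,\quad\mu_{uu}=\sigma^2\tau_2^c.
\]
This gives $(ii)$. The differentials of (\ref{Phi}) at this point are
\[
d\Delta=\psi^{-1}M^{-1}\Pi'd\mu_{zu},\qquad ds=\frac{d\mu_{uu}-\varsigma_c^2\sigma^2d\mu_1-2\chi'd\Delta}{2\sigma\tau_2^c}.
\]
So $Aq=\phi$, and the truncated mean of $\phi$ is zero. Finally evaluate $\Gamma=\int\phi(z,\epsilon c\sigma)(\epsilon x',c)d\nu$. The upper left block is $\rho_\beta I$ by (\ref{orth}), and the upper right block vanishes because $\f_u(c)=\f_u(-c)$. Inserting these in the last row gives $(\gamma',\rho_\sigma)$. The eigenvalues are $\rho_\beta$ and $\rho_\sigma$, so $(iii)$ holds.
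\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{t:first}}}]
All bounds in this proof are uniform in $c\in\mathcal C$ and $\theta\in\Theta$. The numbers $\psi$ and $\varsigma_c^2$ are bounded away from zero. By the values found in Lemma \ref{l:implies}, $\Phi$ has two bounded derivatives on a ball of fixed radius around $\mu(\theta_0)$. So (\ref{taylor}) is uniform in $c$. Since $\gamma$ is bounded, the norm $\|\theta\|=|b|+\kappa_0|s|$ has $\lambda_0=\sup_{\mathcal C}\|\Gamma\|<1$ for small $\kappa_0>0$. Fix $\lambda\in(\lambda_0,1)$.

We have $\theta^*-\theta_0=n^{-1/2}(I-\Gamma)^{-1}A\mathbb G_n(\theta_0)=\OP(n^{-1/2})$. So (\ref{taylor}) becomes
\[
T_n(\theta)-\theta^*=\Gamma(\theta-\theta^*)+n^{-1/2}A\{\mathbb G_n(\theta)-\mathbb G_n(\theta_0)\}+\mathrm O(\|\theta-\theta_0\|^2)+\OP(n^{-1}).
\]
The quadratic term is at most $C\delta\|\theta-\theta^*\|+\OP(n^{-1})$. If $|\theta-\theta_0|\le n^{-1/4}$, the empirical term is $\oP(n^{-1/2})$ by Lemma \ref{l:smooth}. Otherwise it is $\OP(n^{-1/2})=\oP(1)\|\theta-\theta^*\|$. For small $\delta$ we conclude that, with probability tending to one,
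\[
\|T_n(\theta)-\theta^*\|\le\lambda\|\theta-\theta^*\|+(1-\lambda)n^{-1/2}\varepsilon_n,\qquad\varepsilon_n=\oP(1).
\]
In particular $\|T_n(\theta)-\theta_0\|\le\lambda\delta+\oP(1)$, so $\Theta$ is invariant. Induction on $m$ completes the proof.
\end{proof}

Theorem \ref{t:gen} may require a smaller ball than Theorem \ref{t:first}. By the bound just proved, with probability tending to one the two balls contain the same cycles, and every orbit in the larger enters the smaller within a fixed number of steps. We may therefore use the smaller ball in the remaining proofs.

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{t:law}}}]
For $(a)$, apply Theorem \ref{t:gen}$(a)$ with $H_n\to\infty$ so slowly that $2^{H_nR^2}\le\log n$ for $R=R_{H_n}$ and large $n$. By (\ref{absorb}), every orbit of the local map enters the ball of radius $R$ within $C\log n$ steps. By (\ref{R2}) it is on a cycle after at most $1+\log n$ further steps.

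Part $(b)$ is Theorem \ref{t:gen}$(b)$, because the diameter and the counts of points of each period are continuous functions of a finite point measure. Part $(c)$ follows from Theorem \ref{t:palm} with $D=(1-\rho_\beta)^{d_x}(1-\rho_\sigma)$.
\end{proof}

\subsection{Existence of a fixed point}
\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{t:cycle}$(a)$}}]
We adapt the descent argument for concentration steps in Rousseeuw and Van Driessen (2006) to the scale update. Let $\alpha=2\varsigma_c^2/(c^2-\varsigma_c^2)>0$. For a set $S$ of indices put
\[
L_S(\theta)=s^{-\alpha}\sum_{i\in S}\{(y_i-x_i'b)^2/s^2-c^2\},\qquad L(\theta)=\min_SL_S(\theta).
\]
The minimum is attained at the retained set $S=\{i:v_i(\theta)=1\}$. With probability tending to one, for all $\theta\in\Theta$ this set has a design of full rank and a positive residual sum of squares, RSS. Then $L_S$ has a unique minimiser. It is given by least squares on $S$ and
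\[
s^2=\frac{(\alpha+2)\mathrm{RSS}}{\alpha c^2\#S}=\frac{\mathrm{RSS}}{\varsigma_c^2\#S},
\]
so it equals $T_n(\theta)$. Hence $L\{T_n(\theta)\}\le L_S\{T_n(\theta)\}<L_S(\theta)=L(\theta)$ unless $T_n(\theta)=\theta$. This excludes longer cycles.
\end{proof}

For part $(b)$ we add a cluster of points to $\Xi$. On a large scale the iteration then follows a contraction with one jump, of the type studied by Nagumo and Sato (1972) and Keener (1980).

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{t:cycle}$(b)$}}]
Let $\mathcal A_k$ be the set of configurations in which all periods are multiples of $k$. It is open and closed, so the limit in the theorem exists and equals $Q(\mathcal A_k)$. Let $\mathcal L(\Xi)$ be the Lebesgue measure of $\{\eta:\cP(\eta+Z)\in\mathcal A_k\}$. By (\ref{product}) it suffices to show $\E\mathcal L(\Xi)>0$.

\emph{$1$. A scalar recursion.} Write $\rho=\rho_\beta\in(0,1)$ and put
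\[
X_-=\frac{\rho^{k-1}}{1-\rho^k},\qquad X_+=\rho^{k-2}+\rho^kX_->X_-.
\]
Let $(\alpha_m)_{m\in\mathbb Z}$ be a periodic sequence of zeros and ones, and let $X_m=\sum_{j\ge0}\rho^j\alpha_{m-1-j}$, so that $X_{m+1}=\rho X_m+\alpha_m$. Suppose
\begin{equation}\label{rule}
X_m\le X_-\ \Rightarrow\ \alpha_m=1,\qquad X_m\ge X_+\ \Rightarrow\ \alpha_m=0.
\end{equation}
We claim that the ones are spaced exactly $k$ apart. There is a one, since otherwise $X_m=0$ contradicts (\ref{rule}). Consider the smallest value of $X_m$. If it follows a zero, it exceeds $\rho X_-$. If it follows a one, it is at least $1/(1-\rho)$. Thus $X_m\ge\rho X_-$ for all $m$.

Now let $\alpha_m=1$. For $1\le j<k$ we get $X_{m+j}\ge\rho^{k-2}(1+\rho^2X_-)=X_+$, so $\alpha_{m+j}=0$. Hence all ones are at least $k$ apart. This gives $X_{m+k}\le\rho^{k-1}(1+\rho^k+\cdots)=X_-$, so $\alpha_{m+k}=1$, as claimed.

\emph{$2$. Choice of a boundary observation.} Let $e\ne0$ span a line in the support of $r_i$. Since $\E(e'M^{-1}\tilde x_i)^2=e'M^{-1}e>0$, the support of $z_i$ contains a point $z$ with $e'M^{-1}\Pi'z\ne0$. Take $\epsilon=1$ and $r$ on that line. By independence and positivity of $\f$, the resulting $(\epsilon,w)$ is in the support of $\nu$. Its jump $a=\phi(z,c\sigma)$ does not depend on $r$. The triangular form (\ref{Gamma}) gives
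\[
\ell'\Gamma^ja=-\varkappa\rho^j+(z'\Pi,c)\Gamma^ja,\qquad\varkappa=-r'\phi_\beta(z,c\sigma).
\]
Choose $r$ so that $\varkappa$ is positive and so large that $\sum_{j\ge0}|(z'\Pi,c)\Gamma^ja|<\varkappa(X_+-X_-)/4$.

\emph{$3$. Inserting $L$ copies.} Fix $\eta$ and a realisation of $Z$ satisfying (\ref{growth}). Let $\bar X=(X_-+X_+)/2$. For $L\in\mathbb N$ put $t=-L\varkappa\bar X$ and
\[
F(h)=\eta+Z(h)+La1_{(t\le\ell'h)}.
\]
Let $(h_m)_{m\in\mathbb Z}$ run through any cycle of $F$, and put $\alpha_m=1_{(t\le\ell'h_m)}$. The following orders as $L\to\infty$ are uniform over cycles. By (\ref{growth}), $\max_m\|h_m\|=\mathrm O(L)$. So $h_{m+1}=\Gamma h_m+La\alpha_m+\mathrm O(L^{3/4})$, and
\[
h_m=L\sum_{j\ge0}\alpha_{m-1-j}\Gamma^ja+\mathrm O(L^{3/4}).
\]
By item 2, for large $L$,
\[
|\ell'h_m-t-L\varkappa(\bar X-X_m)|<L\varkappa(X_+-X_-)/2.
\]
This implies (\ref{rule}). So $(\alpha_m)$ has least period $k$, and the length of the cycle is a multiple of $k$. Fix such an $L=L(\eta,Z)$.

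\emph{$4$. Separating the copies.} Replace the last term of $F$ by $\sum_{l=1}^La_l1_{(t_l\le\ell_l'h)}$, built from points $\pi_1,\dots,\pi_L$ near $(t,\epsilon,w)$. By (\ref{growth}), the cycles of all these maps lie in a common ball. For almost every $\eta$, no sum of $\eta$ and a finite integer combination of $a$ and the jumps of $Z$ lies on a hyperplane of $\Xi$, on a sphere of integer radius, or on $\ell'h=-j\varkappa\bar X$ for any $j\in\mathbb N$. By Lemma \ref{l:stable}, all cycle lengths then remain multiples of $k$ when the $\pi_l$ are in a small enough neighbourhood of $(t,\epsilon,w)$. That neighbourhood has positive intensity.

The perturbed map equals $\eta^++Z^+$, where $Z^+$ is built from $\Xi+\sum_l\delta_{\pi_l}$ and $\eta^+=\eta+\sum_la_l1_{(t_l\le0)}$. Write $d\pi$ for the intensity of $\Xi$. By Fubini's theorem, for some $L$,
\[
\E\int\mathcal L\Big(\Xi+\sum_{l=1}^L\delta_{\pi_l}\Big)d\pi_1\cdots d\pi_L>0.
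\]
The multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4) states that this equals the expectation of $\mathcal L(\Xi)$ summed over all ordered $L$-tuples of distinct points of $\Xi$. It would vanish if $\mathcal L(\Xi)=0$ almost surely. Hence $\E\mathcal L(\Xi)>0$.
\end{proof}

\subsection{The number of iterations}
\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{t:time}}}]
Write $\rho=\rho_\sigma>\rho_\beta$ and $\upsilon=\{\gamma'/(\rho_\sigma-\rho_\beta),1\}'$, so that $\upsilon'\Gamma=\rho\upsilon'$. In the norm $|h|_*=|h_b|+|\upsilon'h|$ we have $|\Gamma h|_*\le\rho|h|_*$.

\emph{$1$. The initial distance.} The full-sample estimators are asymptotically linear, with kernels $M^{-1}\tilde xu$ for $\beta$ and $\{u^2-\sigma^2-2\E(x_iu_i)'M^{-1}\tilde xu\}/(2\sigma)$ for $\sigma$. The kernel of $\theta^*$ vanishes on $|u|>c\sigma$. On that event the kernel of $\upsilon'(\widehat\theta^{(0)}-\theta^*)$ is thus a quadratic in $u$ with leading coefficient $1/(2\sigma)$. So $n^{1/2}\upsilon'(\widehat\theta^{(0)}-\theta^*)$ has a non-degenerate normal limit.

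Theorem \ref{t:gen}$(a)$ holds for every sequence $H_n\to\infty$, so an $H$-regular centre $\vartheta$ exists with probability close to one when $H$ and then $n$ are large. Such a centre is within $R_H/n$ of the periodic points, which equal $\theta^*+\oP(n^{-1/2})$. Put $h_m=n(\widehat\theta^{(m)}-\vartheta)$. Enlarging $H$, we may also assume with probability close to one that
\[
|\upsilon'h_0|\ge n^{1/2}/H,\qquad|h_0|_*\le Hn^{1/2}.
\]

\emph{$2$. The linear phase.} Let $R\ge R_H$ and let $m_R$ be the first $m$ with $\|h_m\|\le R$. For $m<m_R$, (\ref{R1}) gives
\[
d_m=\frac{\|h_{m+1}-\Gamma h_m\|}{\|h_m\|}\le2H\|h_m\|^{-1/4}+C_1\|h_m\|/n.
\]
By (\ref{absorb}) the norms decrease geometrically, so $d=\sum_{m<m_R}d_m\le CH(R^{-1/4}+n^{-1/2})$. Induction gives, for $m\le m_R$,
\[
|h_m|_*\le\exp(Cd)\rho^m|h_0|_*,\qquad|\upsilon'h_m-\rho^m\upsilon'h_0|\le Cd\exp(Cd)\rho^m|h_0|_*.
\]
Take $R$ and then $n$ so large that $Cd\exp(Cd)\le1/(2H^2)$. For $m\le m_R$ the ratio $\|h_m\|/(\rho^mn^{1/2})$ then lies between two positive constants depending on $H$. Applying this at $m_R-1$ and $m_R$ gives $m_R=\log n/\{2\log(1/\rho)\}+\mathrm O(1)$.

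\emph{$3$. The final steps.} All cycles lie in the ball of radius $R$, so $m_n\ge m_R$. That ball is invariant, and (\ref{R2}) gives $m_n\le m_R+2^{HR^2}+1$.
\end{proof}

\end{document}
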